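# Divide, Interact, Forget: The Threshold for Conditioning-Free Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble samplers let $N$ particles precondition one another while keeping $\rho^{\otimes N}$ exactly invariant. We determine how large the ensemble must be for this to remove the effect of ill-conditioning. Our model allows any Markov update, reversible or not, that uses the particles, their cached gradients, and $Q$ further gradient evaluations per step. For centered Gaussian targets in dimension $d$ there is a threshold at $2N+Q=d$, sharp up to an additive constant. If $2N+Q\ge d+1$, an explicit Metropolis sampler is ergodic and performs identically on all such targets, so about $d/2$ particles suffice. If $2N+Q\le d-2$, every exact sampler slows down polynomially in the condition number $\kappa$. If $2N+Q\le d-13$, it needs $\sqrt\kappa/\mathrm{poly}(d)$ steps, and this power of $\kappa$ is optimal. For samplers with a bounded number of gradient rounds per step, including two-system Langevin samplers, we remove the factor $\mathrm{poly}(d)$. With fewer than $cd$ particles, or with one chain and fewer than $cd^2$ bits of frozen tuning, they spend $\Omega(\sqrt\kappa)$ gradients per effective sample. Independent untuned chains match this up to a logarithm. These bounds hold for condition numbers exponentially large in $d$, although $d$ gradient evaluations determine the target.

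## 1 Introduction

Ill-conditioning is a basic obstacle in Markov chain Monte Carlo. If the variances of the target differ by a factor $\kappa$ between directions, a well-tuned Hamiltonian sampler needs about $\sqrt\kappa$ gradient evaluations to cross the widest one. *Adaptive samplers* respond by storing a preconditioner learned from the past. *Ensemble samplers* compute one from the other particles at every step.

Chok, Lee, Paulin and Vasil (2025) place both strategies in a two-system framework, where each half of an ensemble preconditions the other. Their experiments expose a tension. The memoryless coupled sampler is exactly invariant, but it is run with $8d$ particles and does not fit in memory on their largest models. There they use a small adaptive ensemble with a dense running covariance. Could a better interaction rule make a small exact ensemble insensitive to conditioning?

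Analyses of particular algorithms cannot rule this out. Ordinary oracle lower bounds stop at $d$ queries for Gaussians, because $d$ gradients reveal the precision matrix.

Our starting point is that exact invariance forces a sampler to forget. At stationarity its particles are $N$ independent draws from the target, however long it has run. Each step must rediscover the geometry from those draws, their gradients, and its own queries. Roughly, the particles reveal the $N$ widest directions, their gradients reveal the $N$ narrowest, and each query reveals one more. We prove that this count is correct.

Our contributions are as follows.

- We locate the **threshold $2N+Q\approx d$** for the class of all exact ensemble samplers (Theorem 2).
- We give an **ergodic sampler with $\lceil d/2\rceil$ particles** whose performance on centered Gaussians does not depend on the covariance (Algorithm 1). Samplers that move along differences of particles need more than $d$.
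- For short steps, we prove a **dimension-free $\sqrt\kappa$ lower bound** on gradients per effective sample, which also allows arbitrary frozen tuning (Theorem 3). It is sharp up to a logarithm (Proposition 4).

**Paper overview.** Section 3 defines the model. Sections 4 and 5 state the main results, and Section 6 constructs the sampler. The remaining proofs are in Appendix A.

*Notation.* $N$ is the total number of particles, stored as the columns of $X\in\mathbb R^{d\times N}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\sigma(\cdot)$ for the smallest singular value, and $P_E$ for the orthogonal projection onto $E$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants, which may differ between occurrences.

## 2 Related Work

**Ensemble Samplers.** The samplers of Goodman and Weare (2010) and Garbuno-Inigo, Nüsken and Reich (2020) are affine invariant. Their particles stay in the initial affine hull, so they require $N>d$. Tan and Chen (2026) prove geometric ergodicity for affine invariant ensemble Langevin dynamics. These results concern specific interaction rules. Preconditioning with gradient information appears in Zhang and Sutton (2011) and Titsias (2023), and Algorithm 1 draws on that idea.

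**Learned Preconditioners.** Hird, Maire and Negrea (2026) bound the cost of learning and applying a preconditioner. Hofgard and Lindsey (2026) obtain logarithmic dependence on $\kappa$ for targets that are well conditioned in unknown linear coordinates. For general targets, both store dense matrices. Theorem 3 shows that a short-step chain cannot do with a subquadratic summary of any form.

**Lower Bounds.** Lee, Shen and Tian (2021) prove lower bounds for specific Metropolized algorithms. For unrestricted algorithms, Chewi et al. (2023) show that Gaussian sampling needs $\Omega(\min\{\sqrt\kappa,d\})$ queries. They and Zhou and Suzuki (2026) also obtain logarithmic refinements. All such unrestricted bounds are capped at $d$. Marsden et al. (2022) study the related role of memory in convex optimization.

**Techniques.** We use the conditioning property of Wishart matrices from Braverman et al. (2020), and a version of the block Krylov reduction of Chewi et al. (2023). Tuning bits are handled by the repetition and presampling arguments used for advice in complexity theory (Aaronson, 2005; Unruh, 2007). Bounding the stationary speed of a slow variable is a standard way to treat non-reversible chains; compare Chen, Lovász and Pak (1999).

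## 3 Background

Our targets are $\rho_A=\mathcal N(0,\Sigma)$ with $\Sigma=A^{-1}$ and potential $U(x)=x^\top Ax/2$. A *query* at $v$ returns $U(v)$ and $\nabla U(v)=Av$. Let
$$\mathcal A_\kappa=\{A:\ \kappa^{-1}I\preceq A\preceq I\}.$$
A lower bound for these targets holds for every class that contains them.

### 3.1 Exact Ensemble Samplers

An *$(N,Q)$-sampler* is a Markov chain with state $(X,\zeta)$. The auxiliary variable $\zeta$ takes values in a standard Borel space and may contain momenta, directions or labels. One step is a measurable randomized algorithm that

1. receives $X$, $\zeta$ and the cached gradients $AX$;
2. makes at most $Q$ further adaptive queries, whatever the answers;
3. returns the next state $(X',\zeta')$.

Computation and precision within a step are unlimited, and the algorithm may depend on $d$ and $\kappa$.

The sampler comes with a conditional law $\gamma(d\zeta\mid X,AX)$, which has no other dependence on the target. It is *exact at $A$* if $\rho_A^{\otimes N}(dX)\,\gamma(d\zeta\mid X,AX)$ is invariant. We always start from this law, so burn-in plays no role.

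For example, a half-sweep of the Coupled MALA of Chok et al. has $Q=N/2$, and a half-sweep of their Coupled MAKLA-BCSS-2 has $Q=N$. A stretch move has $Q=1$.

### 3.2 Effective Sample Size

We measure efficiency by the accuracy of estimated variances. Set
$$\widehat\Sigma_t=\frac1{N(t+1)}\sum_{s=0}^tX_sX_s^\top,\qquad
\mathrm{ESS}_t(A)=\inf_{u\ne0}\frac{2(u^\top\Sigma u)^2}{\mathbb E\big(u^\top(\widehat\Sigma_t-\Sigma)u\big)^2}.$$
For an average of $M$ independent draws this ratio equals $M$. In particular $\mathrm{ESS}_0=N$. It is unchanged by linear changes of coordinates.

**Lemma 1.** *If each of the $k$ columns $e$ of a matrix $E$ satisfies $e^\top\Sigma e=1$, then*
$$\mathbb E\|E^\top(\widehat\Sigma_t-\Sigma)E\|_F^2\le 2k^2/\mathrm{ESS}_t .$$

*Proof.* Put $\Delta=\widehat\Sigma_t-\Sigma$. For columns $u,v$,
$$4u^\top\Delta v=(u+v)^\top\Delta(u+v)-(u-v)^\top\Delta(u-v).$$
The triangle inequality in $L^2$ and the parallelogram law give $\mathbb E(u^\top\Delta v)^2\le2/\mathrm{ESS}_t$. Sum over the entries. ∎

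## 4 A Threshold for Ensemble Samplers

**Theorem 2.** *Let $d\ge2$ and $N,Q\ge1$.*

*(a) If $2N+Q\ge d+1$, there is an $(N,Q)$-sampler, exact at every $A\succ0$, for which $\mathrm{ESS}_t(A)$ does not depend on $A$ and tends to infinity with $t$. With one more query per step, it preserves $\rho^{\otimes N}$ for every positive $C^1$ density $\rho$.*

*(b) If $2N+Q\le d-2$ and $\kappa\ge2$, then for every $(N,Q)$-sampler that is exact on $\mathcal A_\kappa$ there is an $A\in\mathcal A_\kappa$ with*
$$\mathrm{ESS}_t(A)\le 8d^2\qquad\text{for all }t\le d^{-C}\kappa^{1/26}.$$
*If $2N+Q\le d-13$, the same holds for all $t\le d^{-C}\sqrt\kappa$.*

Part (a) is proved in Section 6, and part (b) in Appendix A.2.

The difficulty in (b) is that the particles are informative about the target, and the sampler may combine them with nearly $d$ exact adaptive queries. We handle this by drawing the target and the ensemble together, from the density
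$$p(G,X)\ \propto\ \exp\Big(-\tfrac12\|G\|_F^2-\tfrac12\|GX\|_F^2-\tfrac\delta2\|X\|_F^2\Big).\tag{1}$$
Given $G$, the particles are exact samples for $A=G^\top G+\delta I$. Given $X$, the matrix $G$ is Gaussian.

We choose $\ker G$ to have dimension slightly larger than $N$, so the particles miss some wide direction. Adding a few rows to $G$ would remove the missed directions, yet it changes the law of the sampler's observations only by a polynomial factor. Hence the sampler cannot find these directions within one step, and the span of the ensemble is almost frozen.

## 5 A Dimension-Free Bound for Short-Step Samplers

The two-system algorithms take one integrator step per update. For such methods we can remove the factor $d^{-C}$ and allow finite adaptation.

A sampler has *width $B$ and depth $r$*, with $B,r\ge1$, if each step changes at most $B$ particles and makes its queries in $r$ rounds of at most $B$ each. The queries of a round are chosen before any of its answers are seen. The query budget of $t$ steps is $tBr$.

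A sampler with *$S$ bits of tuning* is a family of at most $2^S$ such samplers, together with a measurable rule that selects, for each $A\in\mathcal A_\kappa$, a member exact at $A$. The rule may use complete knowledge of $A$.

**Theorem 3.** *Suppose that*
$$r(N+Br)(d+Sr)\le cd^2\qquad\text{and}\qquad 144r^2\le\kappa\le e^{cd/r}.$$
*For every $N$-particle sampler with width $B$, depth $r$ and $S$ bits of tuning, there is an $A\in\mathcal A_\kappa$ such that*
$$\mathrm{ESS}_t(A)\le C\Big(N+\frac{tBr}{\sqrt\kappa}\Big)\qquad\text{whenever }tBr\le \frac{cd\sqrt\kappa}{r}.$$

The term $N$ accounts for the stationary start. Beyond that contribution, effective samples cost $\Omega(\sqrt\kappa)$ gradients each over the stated horizon. The proof is in Appendix A.3. Two cases with $r\le2$ are worth recording.

- *Coupled samplers.* Take $B\le N$ and $S\le d$, which leaves room for step sizes and friction. The bound holds whenever $N\le cd$, for every interaction rule.
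- *Finite-adaptive samplers.* After adaptation is frozen the chains run independently, so take $N=B=1$. The bound holds whenever $S\le cd^2$. This includes diagonal, low-rank, sparse and neural preconditioners of that size.

The dense Hessian rescaling used by Chok et al. stores order $d^2$ numbers, so it lies outside this budget.

The next result uses randomized Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017), whose $\sqrt\kappa$ behavior on Gaussians is known (see Apers, Gribling and Szilágyi, 2024). Appendix A.4 verifies it within our model.

**Proposition 4.** *For $T,\kappa\ge2$ there is a sampler, exact on $\mathcal A_\kappa$, that consists of $N$ independent untuned chains, makes $O(\log(d\kappa T))$ queries per chain and step, and satisfies*
$$\mathrm{ESS}_t(A)\ge cNt/\sqrt\kappa\qquad\text{for all }A\in\mathcal A_\kappa,\ t\le T.$$

Thus Theorem 3 is sharp up to a logarithm. Taking $N=1$ and $\kappa=e^{\sqrt d}$ shows that the exponent $1/2$ in Theorem 2(b) cannot be increased.

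## 6 An Algorithmic Realization Above the Threshold

If $N<d$, let $f=\max\{N,d-N\}$ and let $F$ be the span of the first $f$ coordinate vectors. The gradients will supply directions inside $F$, and the particles will supply directions modulo $F$. If $N\ge d$, move 3 below is omitted.

> **Algorithm 1: one step for a target $\rho\propto e^{-U}$.**
>
> Draw an index $i$ uniformly, draw $\xi\sim\mathcal N(0,1)$, and choose one of the following moves uniformly.
>
> 1. *Shear.* Draw $l\ne i$ uniformly and propose $x_i'=x_i+\xi x_l$. If $N=1$, stay.
> 2. *Dilation.* Propose $x_i'=\pm e^\xi x_i$ with a uniform sign.
> 3. *Conjugate move.* Let $V=\{v\in F:\ v^\top\nabla U(x_l)=0\text{ for all }l\ne i\}$. If $\dim V\ne f-N+1$, stay. Otherwise query an orthonormal basis $(v_a)$, chosen as a function of $V$, and let $H$ be the symmetric part of $(v_a^\top\nabla U(v_b))_{a,b}$. If $H\not\succ0$, stay. Otherwise propose $x_i'=x_i+\sum_az_av_a$ with $z\sim\mathcal N(0,H^{-1})$.
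>
> Accept with probability $\min\{1,\mathcal J\rho(x_i')/\rho(x_i)\}$, where $\mathcal J=e^{d\xi}$ for move 2 and $\mathcal J=1$ otherwise.

*Proof of Theorem 2(a).* **Exactness and cost.** Given the other particles, moves 1 and 3 are symmetric proposals. Move 2 is a symmetric group move with Jacobian $\mathcal J$. Each move is therefore reversible for $\rho^{\otimes N}$.

Move 3 makes $\max\{1,d-2N+1\}\le Q$ queries, and the acceptance test needs one more. For $\rho_A$ that last query can be skipped, because $x_i'$ is a linear combination of vectors whose images under $A$ are known.

**Independence of $A$.** Write $A=L^\top L$ with $L$ upper triangular, so that $LF=F$. The map $X\mapsto LX$ commutes with moves 1 and 2. It sends $V$ to $F\cap\{Lx_l:l\ne i\}^\perp$, and it sends the increment of move 3 to a standard Gaussian on that space. Hence $LX_t$ is the chain for $A=I$, and $\mathrm{ESS}_t(A)=\mathrm{ESS}_t(I)$.

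**Ergodicity.** Let $A=I$, and let $\varphi$ be a bounded invariant function. Its Dirichlet form vanishes and acceptance probabilities are positive. So $\varphi$ is unchanged by almost every proposal.

The invertible linear maps of $\mathbb R^{d\times N}$ that preserve $\varphi$ almost everywhere form a closed group. By moves 1 and 2, it contains all elementary column operations, and hence $X\mapsto Xh$ for every $h\in GL_N$. If $N\ge d$, these maps act transitively on the matrices of full rank.

Now let $N<d$. For a unit vector $n\in\mathbb R^N$, put
$$V(X,n)=\{v\in F:\ X^\top v\in\mathbb Rn\}.$$
Move 3 shows, for $n=e_1$, that
$$\varphi(X+vn^\top)=\varphi(X)\quad\text{for a.e. }X\text{ and a.e. }v\in V(X,n).$$
Invariance under $GL_N$ extends this to every $n$.

Since $f\ge N$, the map $X^\top:F\to\mathbb R^N$ is onto for almost every $X$. By Fubini's theorem and polar coordinates in $\mathbb R^N$, the identity holds for almost every $v\in F$, with $n=\pm X^\top v/|X^\top v|$. Writing $v=sw$ with $|w|=1$ and $s>0$, we have
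$$X+vn^\top=\Big(I\pm\frac{s}{|X^\top w|}ww^\top\Big)X .$$
So the group contains left multiplication by $I+\tau ww^\top$ for almost every $(\tau,w)$. Being closed, it contains these maps for all $\tau\ne-1$ and all unit $w\in F$. They include the reflections and generate the positive definite maps of $F$, so they generate $GL(F)$.

Split $X$ into an $f\times N$ block and a $(d-f)\times N$ block, and consider the set where both have full rank. Since $d-f\le N$, the group $GL_N$ is transitive on the second block. Since $f\ge N$, the group $GL(F)$ is transitive on the first block, and it fixes the second.

In both cases, $\varphi$ is invariant under a Lie group that acts transitively on a set of full measure. Hence $\varphi$ is almost everywhere constant. The mean ergodic theorem gives $\mathbb E\|\widehat\Sigma_t-I\|_F^2\to0$, and so $\mathrm{ESS}_t\to\infty$. ∎

## 7 Conclusion

We have located the amount of information that an exact ensemble needs in each step to be insensitive to conditioning. A particle with its cached gradient is worth two queries, and the total must reach the dimension. For short-step methods well below this threshold, interaction gains at most a logarithm over independent chains in the worst case. Ensembles of order $d$ and tuning of order $d^2$, the two scales used by Chok et al., are thus necessary for their respective designs.

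Several questions remain open. Theorem 2 does not decide the cases $2N+Q\in\{d-1,d\}$. Its positive half gives no rate in $d$, and we do not claim that Algorithm 1 is practical. We also do not know whether the dimension-free bound of Theorem 3 extends to every sampler with $N+Q\le cd$.

## Appendix A: Detailed Proofs

### A.1 Random matrix estimates

Let $H$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. We use two published bounds:
$$\mathbb P(\sigma(H)\le\varepsilon)\le(e\sqrt a\,\varepsilon)^{a-b+1},\tag{2}$$
$$\mathbb P\big(\sqrt a-\sqrt b-s\le\sigma(H)\le\|H\|\le\sqrt a+\sqrt b+s\big)\ge1-2e^{-s^2/2}.\tag{3}$$
For (2), see Chen and Dongarra (2005) or Halko, Martinsson and Tropp (2011, Proposition A.3); the case $b=1$ is a chi-square tail bound. For (3), see Davidson and Szarek (2001, Theorem II.13). We also use that orthogonal projections of equal rank satisfy $\|\Pi-\Pi'\|=\|(I-\Pi)\Pi'\|$.

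**Lemma 5.** *Let $W=H^\top H$, where $H$ is a $\nu\times d$ standard Gaussian matrix. Suppose that an algorithm makes $q\le\min\{\nu,d\}$ adaptive orthonormal queries $v\mapsto Wv$. Let $\mathbb P_\nu$ be the law of its transcript, including its internal randomness. Fix an integer $1\le h\le16$ with $\nu-q+1>h/2$. Then every nonnegative function $\Phi$ of the transcript satisfies*
$$\mathbb E_\nu\Phi\le(2\nu)^{C}\,\big(\mathbb E_{\nu+h}\Phi^3\big)^{1/3}.$$

*Proof.* Let $W_t$ be the Schur complement of $W$ on $\{v_1,\dots,v_t\}^\perp$, extended by zero, with $W_0=W$. The first $t-1$ answers determine $W-W_{t-1}$. So the next answer carries the same information as $W_{t-1}v_t$.

Suppose that, given the past, $W_{t-1}$ is the Gram matrix of a standard Gaussian matrix with $\nu-t+1$ rows. Rotate the rows so that this matrix sends $v_t$ to $\chi_te_1$ with $\chi_t>0$. Then
$$W_{t-1}v_t=\chi_t^2v_t+\chi_tg_t,$$
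where $g_t$ is the rest of the first row, and $W_t$ is the Gram matrix of the other rows. Here $\chi_t$ has the chi law with $\nu-t+1$ degrees of freedom. The vector $g_t$ and the other rows are standard Gaussian on $\{v_1,\dots,v_t\}^\perp$, and all three are independent. This continues the induction.

Only the laws of the $\chi_t$ depend on $\nu$. Therefore
$$L:=\frac{d\mathbb P_{\nu+h}}{d\mathbb P_\nu}=\prod_{t=1}^q\frac{\chi_t^h}{\mathbb E_\nu\chi_t^h}.$$
The moment of order $s>-i$ of a chi variable with $i$ degrees of freedom is
$$m_i(s)=2^{s/2}\,\frac{\Gamma((i+s)/2)}{\Gamma(i/2)}=i^{s/2}\big(1+O_s(1/i)\big).$$
It follows that
$$\mathbb E_\nu L^{-1/2}=\prod_{i=\nu-q+1}^{\nu}m_i(h)^{1/2}\,m_i(-h/2)\le\prod_{i=1}^\nu(1+C/i)\le(2\nu)^C.$$
Hölder's inequality gives $\mathbb E_\nu\Phi\le(\mathbb E_\nu[\Phi^3L])^{1/3}(\mathbb E_\nu L^{-1/2})^{2/3}$. ∎

### A.2 Proof of Theorem 2(b)

If $2N+Q\le d-13$, take $(\alpha,j,h)=(1,4,16)$. Otherwise take $(\alpha,j,h)=(1/13,1,1)$. Put $\nu=d-N-j$ and $q=N+Q+1$. In both cases
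$$q\le\nu,\qquad \nu-q+1>h/2,\qquad 12\alpha<h-j+1,\qquad 4\alpha<j+1.\tag{4}$$
Let $\delta=2d^2/(\kappa-1)$. After a dilation of space, we may assume that the sampler is exact whenever $\delta I\preceq A\preceq\kappa\delta I$.

**Step 1: the random target.** Draw $G\in\mathbb R^{\nu\times d}$ and $X\in\mathbb R^{d\times N}$ from (1), and set $A=G^\top G+\delta I$. The two conditional laws can be read off from (1):

- given $G$, we have $X\sim\rho_A^{\otimes N}$;
- given $X$, the rows of $G$ are independent $\mathcal N(0,\Psi^{-1})$, where $\Psi=I+XX^\top$.

In particular $\mathbb E\|G\|_F^2\le d^2$. So the event $\mathcal G=\{\|G\|^2\le2d^2\}$ has probability at least $1/2$, and on $\mathcal G$ we have $\delta I\preceq A\preceq\kappa\delta I$.

Draw $\zeta$ from $\gamma$ and run one step, obtaining $X'$. Let $\Pi$ and $\Pi'$ project onto the column spans of $X$ and $X'$. Define
$$y_i=(I-\Pi)x_i',\qquad R_i=|y_i|/|Gy_i|,$$
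with $R_i=0$ if $y_i=0$.

**Step 2: the sampler finds no new wide direction.** We claim that
$$\mathbb E R_i^{4\alpha}\le d^C.\tag{5}$$
Condition on $X$. Then $H=G\Psi^{1/2}$ is standard Gaussian, and
$$A=\Psi^{-1/2}H^\top H\,\Psi^{-1/2}+\delta I.$$
Each query to $A$ can therefore be simulated by one query to $W=H^\top H$.

Consider the algorithm that obtains $AX$, draws $\zeta$, runs the step, and finally queries $W$ at $y_i$. It makes at most $q$ queries. By Gram–Schmidt and padding, we may assume that it makes exactly $q$ orthonormal ones.

Since $y_i$ is orthogonal to the particles, $\Psi^{-1/2}y_i=y_i$. Thus $|Gy_i|^2=y_i^\top Wy_i$, and $R_i=|y_i|/(y_i^\top Wy_i)^{1/2}$ is a function of the transcript.

Now run the same algorithm when $H$ has $\nu+h$ rows. Whatever it does, $y_i$ lies in the fixed subspace $(\operatorname{span}X)^\perp$, of dimension $\nu+j$. The restriction $H'$ of $H$ to this subspace is a $(\nu+h)\times(\nu+j)$ standard Gaussian matrix, and $R_i\le1/\sigma(H')$. By (2) and (4), $\mathbb E_{\nu+h}R_i^{12\alpha}\le d^C$. Lemma 5 gives (5).

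**Step 3: the span moves slowly.** Write $w=\|A^{1/2}X\|_F$ and $w'=\|A^{1/2}X'\|_F$. We have $y_i=x_i'-Xb_i$ with $|b_i|\le|x_i'|/\sigma(X)$. Hence
$$|Gy_i|\le|Gx_i'|+\frac{\|GX\|\,|x_i'|}{\sigma(X)}\le w'\Big(1+\frac{w}{\sqrt\delta\,\sigma(X)}\Big).$$
On $\mathcal G$, both $X$ and $X'$ have conditional law $\rho_A^{\otimes N}$ given $G$, so both have rank $N$. Using $\|\Pi'-\Pi\|\le\|(I-\Pi)X'\|/\sigma(X')$, we obtain
$$\|\Pi'-\Pi\|\le\sqrt\delta\cdot\Big(\sum_iR_i\Big)\cdot w'(1+w)\cdot\Big(1+\frac1{\sqrt\delta\,\sigma(X)}\Big)\cdot\frac1{\sqrt\delta\,\sigma(X')}.\tag{6}$$

On $\mathcal G$, each of the four random factors has a moment of order $4\alpha$ bounded by $d^C$:

- For the first, this is (5).
- For the second, $w$ and $w'$ are chi variables with $dN$ degrees of freedom.
- For the last two, note that $\dim\ker G=N+j$ and that $A=\delta I$ on $\ker G$. So $\sqrt\delta P_{\ker G}X$ and $\sqrt\delta P_{\ker G}X'$ are $(N+j)\times N$ standard Gaussian matrices. Projecting cannot increase the smallest singular value, so (2) and (4) apply.

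Apply Hölder's inequality to (6), and use $\mathbb P(\mathcal G)\ge1/2$ and $\sqrt\delta\le2d/\sqrt\kappa$. We find a fixed $G\in\mathcal G$ such that
$$\mathbb E\big[\|\Pi'-\Pi\|^\alpha\mid G\big]\le\eta:=d^C\kappa^{-\alpha/2}.$$

**Step 4: a direction remains unexplored.** Run the stationary chain for this target, and let $\Pi_s$ project onto the span of $X_s$. Every step has the law just analyzed. Since $\alpha\le1$, the triangle inequality gives
$$\mathbb E\|\Pi_s-\Pi_0\|^\alpha\le s\eta.$$

Choose a unit vector $u\in\ker G$ orthogonal to the columns of $X_0$. Then $|X_s^\top u|\le\|X_s\|\,\|\Pi_s-\Pi_0\|$. Also $\|\Pi_s-\Pi_0\|\le1$ and $\mathbb E[\delta^2\|X_s\|^4]\le3(dN)^2$. By Cauchy–Schwarz,
$$\mathbb E\big[\delta\,u^\top\widehat\Sigma_tu\big]\le2d\sqrt{t\eta}\le\tfrac12\qquad\text{for }t\le\frac1{16d^2\eta}.$$
Since $Au=\delta u$, this implies $\mathbb E\|A^{1/2}\widehat\Sigma_tA^{1/2}-I\|_F\ge1/2$. Lemma 1 with $E=A^{1/2}$ gives $\mathrm{ESS}_t\le8d^2$. ∎

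### A.3 Proof of Theorem 3

Put
$$\delta=1/\kappa,\qquad J=4r+2,\qquad k=\lfloor d/(J+1)\rfloor,\qquad m=N+B(r+1),\qquad p=e^{-k/200}.$$
If the constant $c$ is small enough, the hypotheses give $k\ge d/(14r)$ and
$$m\le k/16,\qquad Sm\le k^2/400,\qquad 2(J+1)e^{-k/50}\le p^2,\qquad 2p\le\sqrt\delta.\tag{7}$$

Split $\mathbb R^d$ into orthogonal blocks $E_0,\dots,E_J$ of dimension $k$ and a remainder $E_{J+1}$. Let $D$ act on $E_j$ as multiplication by $\lambda_j$, where
$$\lambda_0=\delta,\qquad\lambda_j=\cos^2\frac{(2j-1)\pi}{4J}\quad(1\le j\le J),\qquad\lambda_{J+1}=1.$$
For $j\ge1$ we have $\lambda_j\ge(2J)^{-2}\ge\delta$. Thus $A=ODO^\top\in\mathcal A_\kappa$ for every orthogonal $O$.

Some member of the tuned family is selected on a set $\Omega$ of rotations with Haar measure at least $2^{-S}$. We fix this member. Call a subspace $F=\bigoplus_jF_j$, with $F_j\subseteq E_j$, *admissible* if $\dim F_j\le k/2$ for all $j\le J$. Such a subspace is invariant under $D$.

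**Step 1: a polynomial representation of one step.** Given $O$ and an admissible $F$, define a *run* as follows. Draw a $d\times N$ standard Gaussian matrix $\Gamma$, set $X=OD^{-1/2}\Gamma$, draw $\zeta$, and perform one step. Alongside it, maintain a subspace $K$, which starts as
$$K=F+\operatorname{span}(D^{-1/2}\Gamma,\ D^{1/2}\Gamma).$$

Whenever the sampler names a query point or a changed particle $v$, create a vector $z$:

- If $O^\top v\notin K$, let $e$ be the unit vector along $P_{K^\perp}O^\top v$, and set $z=\chi e+g$. Here $\chi$ is a fresh chi variable with $\dim K^\perp$ degrees of freedom, and $g$ is a fresh standard Gaussian vector in $K$.
- If $O^\top v\in K$, let $z$ be a fresh standard Gaussian vector.

Add $z$ to $K$, so that $O^\top v\in K$. At the end of each round, add $DO^\top v$ for each of its queries $v$. Collect the vectors $z$ in a matrix $Z$, padded with fresh Gaussian columns so that $[\Gamma\ Z]$ has $m$ columns.

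Each round applies $D$ once. Consequently there are matrices $\Phi_a$ and $\Theta_a$ such that, column by column,
$$D^{1/2}O^\top X'\equiv\sum_{a=0}^{r+1}D^a\Gamma\,\Phi_a+\sum_{a=0}^rD^{a+1/2}Z\,\Theta_a\pmod F.\tag{8}$$

Suppose now that $O$ is uniform among the rotations with a given restriction to $F$. Reveal $O$ on $K$ as $K$ grows. Everything the sampler has seen is determined by the revealed data and its own randomness. Each enlargement reveals the image under $O$ or $O^\top$ of a vector chosen from the past and fresh randomness. By invariance of Haar measure, $O$ remains uniform among the extensions of $O|_K$.

Hence each $e$ is conditionally uniform on the unit sphere of $K^\perp$, and each $z$ is conditionally standard Gaussian. So $[\Gamma\ Z]$ is a standard Gaussian matrix.

Let $\Gamma_j$ and $Z_j$ be the projections of $\Gamma$ and $Z$ onto $E_j'=E_j\cap F_j^\perp$. Call the run *good* if, for every $j\le J$, all singular values of $[\Gamma_j\ Z_j]$ lie in $[\sqrt k/4,2\sqrt k]$. By (3) with $s=\sqrt k/5$, and by (7), a run with random $O$ is bad with probability at most $p^2$.

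**Step 2: removing the tuning.** We claim that for some fixed $O\in\Omega$ and some fixed admissible $F$, a run is bad with probability less than $p$.

Draw $O$ from Haar measure and perform $M=\lfloor200S/k\rfloor+1$ runs with fresh randomness, starting from $F=\{0\}$. After each run, enlarge every $F_j$ by the columns of $P_{E_j}[\Gamma\ Z]$, and reveal $O$ on the new $F$. This subspace contains the final $K$ of that run. By (7), the subspace used in each of the $M$ runs is admissible.

By Step 1, all runs are bad with probability at most $p^{2M}$. If the claim were false, this probability would be at least $2^{-S}p^M$. That is impossible, since $p^M<2^{-S}$.

Fix $O$ and $F$ as in the claim. The sampler is exact at $A=ODO^\top$, and each step of its stationary chain has the law of the step in a run.

**Step 3: the speed in the wide directions.** Set $Y_j'=P_{E_j'}D^{1/2}O^\top X'$. By exactness, each $Y_j'$ is a standard Gaussian matrix. So with probability at least $1-2p$, the run is good and all singular values of $Y_0',\dots,Y_J'$ lie in $[\sqrt k/4,2\sqrt k]$. We work on this event.

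Define $\Phi(\lambda)=\sum_a\lambda^a\Phi_a$ and $T(s)=\sum_{a=0}^rs^{2a+1}\Theta_a$. Projecting (8) gives
$$Y_j'=\Gamma_j\Phi(\lambda_j)+Z_jT(\sqrt{\lambda_j}).$$
Since $[\Gamma_j\ Z_j]$ is well conditioned and $T$ is odd, $\|T(\pm\sqrt{\lambda_j})\|\le8$ for $1\le j\le J$. In other words, $\|T(\cos\vartheta)\|\le8$ at every odd multiple $\vartheta$ of $\pi/(4J)$.

Bernstein's inequality states that a trigonometric polynomial $g$ of degree $n$ satisfies $\|g'\|_\infty\le n\|g\|_\infty$. It extends to matrices by testing against unit vectors. For $T_*=\sup_{[-1,1]}\|T\|$ it gives
$$T_*\le8+\frac{(2r+1)\pi}{4J}T_*=8+\frac\pi8T_*,$$
so $T_*\le16$. A second application, with $T(0)=0$, gives
$$\|T(\sqrt\delta)\|\le16(2r+1)\arcsin\sqrt\delta\le Cr\sqrt\delta.$$

Let $\Pi$ and $\Pi'$ project onto the column spans of $\Gamma_0$ and $Y_0'$. These matrices are the whitened components of $X$ and $X'$ in $E_0'$. Then
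$$\|\Pi'-\Pi\|\le\frac{\|Z_0\|\,\|T(\sqrt\delta)\|}{\sigma(Y_0')}\le Cr\sqrt\delta.$$
At most $B$ particles change, so $\Pi'-\Pi$ has rank at most $2B$, on or off the event. Since $2p\le\sqrt\delta$, we conclude that
$$\mathbb E\|\Pi'-\Pi\|_*\le\ell:=CBr/\sqrt\kappa.\tag{9}$$

**Step 4: from speed to effective sample size.** Let $Y_s=P_{E_0'}D^{1/2}O^\top X_s$, and let $\Pi_s$ project onto its span. Put
$$\widehat C=\frac1{N(t+1)}\sum_{s=0}^tY_sY_s^\top .$$
Fix a small absolute constant $\eta>0$. Cut $\{0,\dots,t\}$ into consecutive intervals of $\lfloor\eta N/\ell\rfloor+1$ times, the last possibly shorter. Let $H$ be the sum of the ranges of $\Pi_{s_0}$ over their starting times $s_0$. Then
$$\dim H\le n_H:=N+t\ell/\eta.$$
The hypotheses give $n_H\le k/8$ when $c$ is small.

For $s$ in the interval starting at $s_0$, put $w_s=\operatorname{tr}((I-\Pi_{s_0})\Pi_s)$. We have $0\le w_s\le N$, and (9) gives $\mathbb Ew_s\le\eta N$. By Cauchy–Schwarz and (3), for $\eta$ small enough,
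$$\mathbb E\|(I-P_H)Y_s\|_F^2\le\mathbb E\big[\|Y_s\|^2w_s\big]\le CkN\sqrt\eta\le kN/8 .$$
Since $\mathbb E\operatorname{tr}\widehat C=\dim E_0'\ge k/2$, it follows that
$$\mathbb E\operatorname{tr}\big(P_H(\widehat C-I)\big)\ge k/2-k/8-n_H\ge k/4,$$
where $I$ is the identity on $E_0'$. The left side is at most $\sqrt{n_H}\,\mathbb E\|\widehat C-I\|_F$. Hence
$$\mathbb E\|\widehat C-I\|_F^2\ge\frac{k^2}{16\,n_H},$$
and Lemma 1 gives $\mathrm{ESS}_t\le32n_H$. ∎

### A.4 Proof of Proposition 4

Effective sample sizes add over independent stationary copies, so we take $N=1$. Introduce a standard Gaussian momentum $v$.

Consider first an ideal chain. Each step follows the Hamiltonian flow for unit time and then redraws $v$ with probability $\pi_0=1/(4\sqrt\kappa)$. The times between refreshments are geometric. For such a time $\tau$ and a frequency $\omega\in[\kappa^{-1/2},1]$,
$$|\mathbb Ee^{2i\omega\tau}|\le\frac{\pi_0}{(1-\pi_0)\sin2\omega}\le\frac12,\qquad\text{so}\qquad\mathbb E\cos^2(\omega\tau)\le\frac34.$$

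Given the refreshment times, the chain is Gaussian. The lag-$s$ correlation $c_\omega(s)$ of the mode with frequency $\omega$ is a product of one cosine for each completed or current segment. Thus
$$\sum_{s\ge0}\mathbb Ec_\omega(s)^2\le4\,\mathbb E\tau=16\sqrt\kappa.$$
If $u^\top\Sigma u=1$, the conditional correlation of $u^\top x$ is a fixed convex combination of the $c_\omega(s)$. The conditional covariance of the squares is twice its square. Jensen's inequality gives
$$\operatorname{Var}(u^\top\widehat\Sigma_tu)\le64\sqrt\kappa/(t+1).$$

The unit-time flow is exactly the composition
$$v\gets v-b(A)x,\qquad x\gets x+a(A)v,\qquad v\gets v-b(A)x,$$
where $a(\omega^2)=\sin(\omega)/\omega$ and $b(\omega^2)=\omega\tan(\omega/2)$. Both functions are analytic on $|\lambda|<\pi^2$. Replace them by their Taylor polynomials of degree $n$. The resulting map preserves volume and is reversed by flipping the momentum. A Metropolis test, with a flip on rejection, therefore gives an exact sampler with $O(n)$ queries per step.

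In the coordinates $(A^{1/2}x,v)$, the ideal flow is a rotation, and the new map differs from it by at most $\varepsilon=C\sqrt\kappa\,4^{-n}$ in norm. At stationarity, each step is rejected with probability at most $Cd\varepsilon$.

Couple the two chains using the same initial state and refreshments. Until the first rejection, their distance grows in each step by at most $\varepsilon$ times the norm of the current state. Both chains have Gaussian marginals, so Hölder's inequality bounds the $L^2$ distance between their estimates by $(2dT)^C\varepsilon^{1/4}$ for $t\le T$. With $n=O(\log(d\kappa T))$ this is at most $(T+1)^{-1/2}$, and the claim follows. ∎
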